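\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\def\pf{\noindent{\bf Proof:} }
\def\eps{\varepsilon}
\def\lmin{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\begin{document}
\title{An Exact Trade-off among Error, Gain and Slow Source State in Proportionally Fair Multi-path Dual Congestion Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-path dual congestion control algorithms obtain stability under delay by solving an approximation of the utility maximization problem. A better approximation calls for a lower gain at the links. Liu et al. proposed a family that improves the approximation with the help of one more state variable at each source. We ask how much accuracy $k$ state variables can buy at a given link gain.

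We answer this exactly for proportional fairness, in the class of dual sources whose equilibria come from a utility model and which are stable for all sufficiently small state gains. With $n$ routes, $k<n$ state variables and normalized link gain $1/p$, $p>1$, the infimum of the worst-case error factor is the root $E\ge1$ of
\[
E^{p-1}(E-1)=\Big(\frac{n}{k+1}-1\Big)\frac{(p-1)^{p-1}}{p^p}.
\]
It is approached by a new family, which applies Voice's model after averaging the $k+1$ largest rates of a source. This family is locally stable at regular equilibria under heterogeneous delays, with a decentralized condition at the links and a state gain limited by a common bound on round trip times. Every mixed member of the family of Liu et al. is strictly less accurate than a stateless source at the same link gain.
\end{abstract}

\section{Introduction}
In dual congestion control, each link adjusts a price according to its excess load, and each source chooses its rates from the prices of its routes. When a source has several routes, utility maximization asks it to use only the cheapest ones. Its rates are then discontinuous in the prices, and delayed feedback makes them oscillate.

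Voice \cite{Voice} removed the discontinuity by replacing the total rate $y=\sum_rx_r$ with $(\sum_rx_r^{1/q})^q$, where $q>1$. Liu et al. \cite{Liu} mixed the two models, using $(\gamma\sum_rx_r^{1/q}+(1-\gamma)y^{1/q})^q$, and gave each source a second state variable to run the mixture. Their error bound improves as $\gamma$ decreases, but the link gain allowed by their stability theorem is proportional to $\gamma$. These two results do not tell whether the second variable has bought anything. More generally, what is the best accuracy that $k$ state variables per source can give at a prescribed link gain?

The difficulty is that state separates the immediate response of a source, which is limited by delay, from its equilibrium response, which determines accuracy. With $k$ variables the equilibrium response can be arbitrarily steep in $k$ directions, and these directions may change with the prices. In this paper we show that this freedom is worth exactly a division of the number of routes by $k+1$.

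Our contributions, all for logarithmic utilities, are the following.

1) We prove a lower bound on the error factor of every model-based dual source with $k$ state variables that is stable for all small state gains. At $p=2$ the bound is $\frac12\big(1+\sqrt{n/(k+1)}\big)$.

2) We construct a family of algorithms with $k$ state variables that approaches the bound, and prove local stability of its regular equilibria in arbitrary networks with heterogeneous delays.

3) We show that the factor $\gamma$ in the link gain of \cite{Liu} is necessary for stability at small state gains. At equal link gain, every member with $0<\gamma<1$ is less accurate than a source with no state.

Section II reviews related work. Section III defines the class of sources and states the trade-off, and Section IV proves the lower bound. The new model is given in Section V and its delay stability in Section VI. Section VII compares it with \cite{Liu}, and Section VIII concludes.

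\section{Related Work}
The optimization framework is due to Kelly et al. \cite{KMT}, and the link law used below is that of Kelly's fair dual algorithm \cite{Kelly}. Table \ref{tab} lists the multi-path dual algorithms closest to ours. The mixed model was also studied by Feng et al. \cite{Feng}. The results of \cite{Voice,Liu} are upper bounds on the error and sufficient conditions for stability. Lin and Shroff \cite{Lin} and Vo et al. \cite{Vo} reach the exact optimum with an auxiliary variable for every route. Our sources, like those of \cite{Vo}, use their state to select a lower approximation of the objective that is tight at equilibrium.

\begin{table}[h]
\centering
\caption{Multi-path dual algorithms for $n$ routes. The parameters of \cite{Voice,Liu} are written $p_0,\gamma_0$.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & State variables & Link gain $1/p$ & Error factor\\ \hline
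Voice \cite{Voice} & $1$ & $1/(2p_0)$ & at most $n^{1/(p_0-1)}$\\ \hline
Liu et al. \cite{Liu} & $2$ & $\gamma_0/(2p_0)$ & at most $(1-\gamma_0+\gamma_0n^{1/p_0})^{p_0/(p_0-1)}$\\ \hline
\cite{Lin}, \cite{Vo} & one per route & delays not modelled & $1$\\ \hline
This paper & any $k<n$ & any value in $(0,1)$ & arbitrarily near the infimum in Theorem \ref{main}\\ \hline
\end{tabular}
\end{table}

Peng et al. \cite{Peng} proved a qualitative trade-off between friendliness and responsiveness for multi-path TCP. The closest quantitative result concerns soft-max functions. Epasto et al. \cite{Epasto} showed that the exponential and power rules are optimal up to a constant factor among memoryless rules of given smoothness; see \cite{SG} for a related recent bound. The power rule is Voice's splitting rule, so our case $k=0$ is an exact analogue of their result. We know of no earlier lower bound that allows state, and no earlier model that is optimal for $0<k<n-1$.

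Lemma \ref{minp} is a version of the known minimum principle for an intermediate eigenvalue of the Hessian; see, e.g., \cite{BR}. Our stability proof uses Vinnicombe's separating line \cite{Vin}, together with the idea of Paganini et al. \cite{Pag} of running slow source dynamics on a common time scale.

\section{Error, Gain and State of a Multi-path Source}
We first describe the network and the class of sources, and then the measure of error.

\subsection{Network Model}
A route $r$ is a set of links, and a source $s$ is a set of routes. Link $j$ has capacity $c_j$. Source $s$ has total rate $y_s=\sum_{r\in s}x_r$ and utility $w_s\log y_s$. The delays from the source to link $j$ along $r$ and back are $T_{rj}$ and $T_{jr}$, with sum $T_r$. Let $T_s=\max_{r\in s}T_r$. For fixed $p>1$, with $1/p+1/q=1$, the prices obey
\begin{equation}\label{link}
\dot\mu_j(t)=\frac{\kappa_j\mu_j(t)}{p}\Big(\sum_{r\ni j}x_r(t-T_{rj})-c_j\Big),\qquad
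\lambda_r(t)=\sum_{j\in r}\mu_j(t-T_{s(r)}+T_{rj}).
\end{equation}
Thus a source holds back the feedback of route $r$ by $T_s-T_r$. This changes nothing when round trip times are equal. The link condition at an equilibrium is
\begin{equation}\label{gain}
\kappa_j\sum_{r\ni j}x_rT_{s(r)}\le\kappa<\frac\pi2\qquad\text{for all }j,
\end{equation}
so $1/p$ is the normalized link gain.

\subsection{Sources with $k$ State Variables}
Consider one source with $n$ routes and price vector $\lambda>0$. It runs
\begin{equation}\label{source}
x(t)=h(\lambda(t),\zeta(t))\ge0,\qquad \dot\zeta(t)=\eps F,
\end{equation}
where $F$ is a function of finitely many present and delayed values of $(\lambda,\zeta)$, and $\eps>0$ is the \emph{state gain}. Each constant $\lambda$ has a stationary state $\zeta^*(\lambda)$, with rates $x^*(\lambda)=h(\lambda,\zeta^*(\lambda))\neq0$. The maps $h$ and $\zeta^*$ do not depend on the delays. We call \eqref{source} a \emph{$k$-state dual source} if the following hold.

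\smallskip\noindent{\bf (A1)} For each $\zeta$, the map $h(\cdot,\zeta)$ is a gradient where it is defined.

\noindent{\bf (A2)} The map $x^*$ is locally Lipschitz, and $x^*=-\nabla W$ for some function $W$.

\noindent{\bf (A3)} Almost every $\lambda$ is \emph{regular}. This means that the stationary states for nearby prices lie in a locally invariant set with at most $k$ real coordinates, in which $h$, $F$ and $\zeta^*$ are $C^1$.
\smallskip

The gradient properties hold when the rates maximize some utility minus the cost $\lambda\cdot x$. Discrete labels, delay lines and memoryless computation are not counted in (A3). The schemes of \cite{Voice} and \cite{Liu} are of this form, with $k=1$ and $k=2$.

An \emph{equilibrium} is a stationary point with $\mu\ge0$, all route prices positive, all states equal to $\zeta^*$, and no link overloaded. It is \emph{regular} if the price vector of every source is regular, links with $\mu_j=0$ have spare capacity, and the rows of the routing matrix with $\mu_j>0$ are linearly independent. The last two conditions are also assumed in \cite{Liu}.

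We call a source \emph{$p$-stable} if every regular equilibrium satisfying \eqref{gain} is locally stable for all sufficiently small $\eps$. This is required only in networks with equal round trip times, made of copies of the source and of single-path sources $x=w/\lambda$. The definition follows the form of the conditions in \cite{Voice,Liu}, which bound the source gains only from above.

\subsection{Approximation Error}
The \emph{error factor} $e$ of a source is the least number such that
\begin{equation}\label{err}
\sum_sw_s\log(e\,y_s)\ge\sum_sw_s\log y_s'
\end{equation}
for every network made of its copies, every equilibrium $y$ and every feasible allocation $y'$. This is the quantity bounded in \cite[Lemma 1]{Liu}. Write $\lmin=\min_r\lambda_r$, and define the \emph{stretch}
\[
S(\lambda)=\frac{\lambda\cdot x^*(\lambda)}{\lmin\sum_rx_r^*(\lambda)}.
\]

\begin{lemma}\label{stretch}
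If $x^*$ is continuous, then $e\ge\sup S$. If also $\lambda\cdot x^*(\lambda)=w$ for all $\lambda$, then $e=\sup S$.
\end{lemma}
\pf Let $\lambda_r=\mu l_r$ with positive integers $l_r$. Place $\sum_rl_r$ links in a ring, each of capacity $c=\sum_rl_rx_r^*(\lambda)$. At each link start one copy of the source, whose routes are consecutive arcs of lengths $l_1,\dots,l_n$. The uniform price $\mu$ is an equilibrium. It is also feasible for every copy to send $c/\min_rl_r$ on its shortest route. Hence $e\ge S(\lambda)$, and such $\lambda$ are dense.

Conversely, let $\bar S=\sup S$. The budget identity gives $w_s/(\bar Sy_s)\le\lmin^s$ at any equilibrium. Using $\log t\le t-1$, we get
\[
\sum_sw_s\log\frac{y_s'}{\bar Sy_s}\le\sum_s(\lmin^sy_s'-w_s)\le\sum_j\mu_jc_j-\sum_r\lambda_rx_r=0 .
\]
\done

The second half of the proof applies equally to a mixture of different sources, with $\bar S$ the largest of their stretches.

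\subsection{The Trade-off}
Put $m=k+1$ and $N=n/m$. Let $E=E(p,N)\ge1$ be the unique solution of
\begin{equation}\label{E}
p(E-1)L=N-1,\qquad\text{where }L=(qE)^{p-1}.
\end{equation}

\begin{theorem}\label{main}
Let $p>1$ and $0\le k<n$. The infimum of the error factor over all $p$-stable $k$-state dual sources with $n$ routes is $E(p,n/(k+1))$.
\end{theorem}

\noindent{\bf Remark 1:} We have $E(2,N)=(1+\sqrt N)/2$. As $p\to\infty$, $p(E-1)$ tends to the root $\ell$ of $\ell\exp(\ell+1)=N-1$, and $\ell\sim\log N$ for large $N$. Also $E=1$ only if $k=n-1$. So in this class, $n-1$ state variables are necessary and sufficient for arbitrarily small error at a fixed link gain.

\section{The Lower Bound}
Stability limits the immediate response of a source. In suitable coordinates this leaves $W$ with at most $k$ directions of convexity, which forces a price vector of large stretch.

\subsection{The Constraint Imposed by Delay}
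\begin{lemma}\label{nec}
Let a dual source be $p$-stable and let $\lambda$ be regular. At $(\lambda,\zeta^*(\lambda))$ put $x=h$ and $D=-\partial h/\partial\lambda$. Then
\begin{equation}\label{el}
v^TDv\le p\sum_r\frac{x_r}{\lambda_r}v_r^2\qquad\text{for all }v\in\mathbb R^n .
\end{equation}
\end{lemma}
\pf The matrix $D$ is symmetric by (A1). If $x_r=0$, then $h_r$ is at a minimum, so row $r$ and column $r$ of $D$ vanish.

Give each route its own link, with forward delay $0$ and return delay $1$. Take $c_r=x_r$ if $x_r>0$. Otherwise add a single-path source of weight $1$ and take $c_r=1/\lambda_r$. Let $\kappa_rc_r=\kappa$. Then $\mu=\lambda$ is a regular equilibrium satisfying \eqref{gain}.

If \eqref{el} fails, then $\diag(\lambda_r/x_r)D$, restricted to the used routes, has an eigenvalue $\rho>p$. At $\eps=0$ the characteristic function has the factor $z+(\kappa\rho/p)\exp(-z)$. Choose $\kappa<\pi/2$ with $\kappa\rho/p>\pi/2$. This factor then has a zero with positive real part, which persists for small $\eps$ by Hurwitz's theorem. The equilibrium is therefore unstable \cite{Hale}, a contradiction.
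\done

Now change variables to
\[
\sigma_r=\lambda_r^{1-p},\qquad g_r=x_r\lambda_r^p,\qquad\text{so that}\qquad x_r=g_r\sigma_r^q,\quad\lambda_rx_r=g_r\sigma_r .
\]
For first-order variations $\delta\lambda=v$ and $\delta x=-Yv$, direct differentiation gives
\begin{equation}\label{change}
\delta\sigma\cdot\delta g=(p-1)\Big(v^TYv-p\sum_r\frac{x_r}{\lambda_r}v_r^2\Big).
\end{equation}
Let $\sigma_0=1+(L-1)/N$, and consider the simplex
\[
\Delta=\Big\{\sigma:\ \sigma_r\ge1,\ \sum_r\sigma_r=n\sigma_0\Big\}.
\]
Let $\Delta_k$ be the union of its faces of dimension at most $k$. It consists of the points with at most $m$ entries above $1$.

\subsection{A Price Vector of Large Stretch}
\begin{lemma}\label{minp}
Let $\Phi$ have a locally Lipschitz gradient on $(0,\infty)^n$, and let its Hessian have at most $k$ positive eigenvalues almost everywhere. Then the minimum of $\Phi$ over $\Delta$ is attained on $\Delta_k$.
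\end{lemma}
The proof is given in the Appendix.

\begin{lemma}\label{point}
If $\sigma\in\Delta_k$ and the rates $x^*$ at the corresponding $\lambda$ satisfy $\sum_rg_r(\sigma_r-\sigma_0)\le0$, then $S(\lambda)\ge E$.
\end{lemma}
\pf Let $M=\max_r\sigma_r$. Then $M\ge1+N(\sigma_0-1)=L$, so $E\lmin=EM^{1-q}\le1/q$. We claim that
\begin{equation}\label{chord}
t-E\lmin t^q\ge\frac{\sigma_0-t}{p(\sigma_0-1)}\qquad\text{for }1\le t\le M .
\end{equation}
The left side is concave, so it suffices to check the endpoints. At $t=1$ it is at least $1/p$, as required. At $t=M$ it equals $(1-E)M$, and we need $p(E-1)\le(1-\sigma_0/M)/(\sigma_0-1)$. The last expression increases with $M$. At $M=L$ it equals $(N-1)/L$, which is $p(E-1)$ by \eqref{E}.

Put $t=\sigma_r$ in \eqref{chord}, multiply by $g_r\ge0$ and sum. This gives $\lambda\cdot x-E\lmin\sum_rx_r\ge0$.
\done

\noindent{\bf Proof of the lower bound in Theorem \ref{main}:} Put $\Phi(\sigma)=(p-1)W(\lambda)$. By (A2), $\nabla\Phi=g$, computed from $x^*$. At a regular $\lambda$, let $Y=-\partial x^*/\partial\lambda$. The chain rule gives $Yv=Dv$ on the kernel of $\partial\zeta^*/\partial\lambda$, which has codimension at most $k$. By \eqref{el} and \eqref{change}, the Hessian of $\Phi$ has at most $k$ positive eigenvalues.

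Lemma \ref{minp} now gives a minimizer $\sigma\in\Delta_k$. The derivative of $\Phi$ from $\sigma$ towards the centre $(\sigma_0,\dots,\sigma_0)$ is nonnegative, which is the hypothesis of Lemma \ref{point}. By Lemma \ref{stretch}, $e\ge E$.
\done

The gradient assumptions can be dropped if \eqref{el} also holds away from stationary states.

\begin{theorem}\label{top}
Let $\zeta$ range over a separable metric space of covering dimension at most $k$, for example $\mathbb R^k$. Let $\zeta^*$ be continuous, and let $h$ be defined and continuous for all $\lambda>0$ and all $\zeta$. Suppose that each $h(\cdot,\zeta)$ is locally Lipschitz and satisfies \eqref{el} almost everywhere. Then $e\ge E$, without (A1)--(A3).
\end{theorem}
The proof is given in the Appendix.

\section{A Pooled Multi-path Utility Maximization Model}
We now construct a model whose error approaches $E$, and then a source that runs it with $k$ state variables.

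\subsection{The Pooled Model}
Let $f(t)=qt^{1/q}$, so that $f'(t)=t^{-1/p}$. Powers of vectors are taken entrywise. A \emph{top set} of $x$ is a set of $m$ routes with the largest rates. Let $\bar x$ be obtained by replacing the entries of a top set by their mean. For $0<\gamma<1$ define
\begin{equation}\label{model}
u_0(x)=\sum_rf(\bar x_r),\qquad u(x)=\gamma\sum_rf(x_r)+(1-\gamma)u_0(x).
\end{equation}
Up to a constant factor, $u_0^q$ is Voice's model when $m=1$ and the total rate when $m=n$. For $m=n$, $u$ is the model of \cite{Liu} after a change of $\gamma$. Here we interpolate through $m$, and use their mixture only to make the rates Lipschitz.

Let $\mathcal H$ be the set of vectors $\eta>0$ whose smallest entry occurs at least $m$ times. Put $f_*(\eta)=\sum_r\eta_r^{1-p}/(p-1)$. Then
\begin{equation}\label{fen}
\sum_rf(x_r)\le\eta\cdot x+f_*(\eta),\qquad\text{with equality if }\eta=x^{-1/p}.
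\end{equation}

\begin{lemma}\label{conc}
For $x>0$,
\begin{equation}\label{minform}
u_0(x)=\min_{\eta\in\mathcal H}\ \big[\eta\cdot x+f_*(\eta)\big].
\end{equation}
Hence $u_0$ is concave and nondecreasing. Its supergradients at $x$ are the convex combinations of the vectors $\eta^B=\bar x^{-1/p}$, where $B$ runs over the top sets used to form $\bar x$.
\end{lemma}
\pf Order $x$ decreasingly. Sorting $\eta\in\mathcal H$ increasingly does not raise $\eta\cdot x$. Its first $m$ entries are then equal, so $\eta\cdot x=\eta\cdot\bar x$. By \eqref{fen} the bracket is at least $u_0(x)$. Equality holds for each $\eta^B$, which lies in $\mathcal H$ and is therefore a supergradient. Wherever $u_0$ is differentiable its gradient is thus some $\eta^B$. The last assertion follows because supergradients at an interior point form the convex hull of the limits of gradients \cite[Theorem 25.6]{Rock}.
\done

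Let $G(\lambda)=\max_{x\ge0}[u(x)-\lambda\cdot x]$, with maximizer $\xi=\xi(\lambda)=-\nabla G$. It is positive because $f'(0)=\infty$. It is locally Lipschitz because $u$ is strongly concave on bounded sets. Since $G$ is homogeneous of degree $1-p$, we have $\lambda\cdot\xi=(p-1)G$. The maximizer is characterized by
\begin{equation}\label{kkt}
\lambda=\gamma\xi^{-1/p}+(1-\gamma)\sum_B\theta_B\eta^B,
\end{equation}
for some probability weights $\theta_B$ on the top sets of $\xi$. We choose the equilibrium rates
\begin{equation}\label{xstar}
x_r^*(\lambda)=(1-\gamma)\frac{w\,\xi_r}{\lambda\cdot\xi}+\frac{\gamma w}{n\lambda_r}.
\end{equation}
The last term keeps every route responsive to its own price. These rates satisfy (A2) with
\begin{equation}\label{W}
W(\lambda)=\frac{(1-\gamma)w}{p-1}\log G(\lambda)-\frac{\gamma w}n\sum_r\log\lambda_r .
\end{equation}

\subsection{Approximation Error}
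\begin{lemma}\label{upper}
The rates \eqref{xstar} have error factor at most $E/(1-\gamma)^2$.
\end{lemma}
\pf The function $t^{1-p}-Et^{-p}$ has its maximum $1/(pL)$ at $t=qE$. So for $\eta\in\mathcal H$ with smallest entry $1$,
\begin{equation}\label{voice}
\sum_r(\eta_r^{1-p}-E\eta_r^{-p})\le m(1-E)+\frac{n-m}{pL}=0 .
\end{equation}
The vectors $\eta^B$ in \eqref{kkt} have a common smallest entry $\eta_0$. Applying \eqref{voice} to $\eta^B/\eta_0$ gives
\[
\eta^B\cdot\xi=\sum_r\bar\xi_r^{1/q}\le E\eta_0\sum_r\xi_r .
\]
By concavity, $\sum_r\xi_r^{1/q}\le\sum_r\bar\xi_r^{1/q}$. Thus \eqref{kkt} yields $\lambda\cdot\xi\le E\eta_0\sum_r\xi_r$ and $\lmin\ge(1-\gamma)\eta_0$. Consequently $\sum_rx_r^*\ge(1-\gamma)^2w/(E\lmin)$. Since $\lambda\cdot x^*=w$, Lemma \ref{stretch} applies.
\done

\subsection{Algorithms with $k$ State Variables}
The state is a vector $\zeta\ge0$ with at most $k$ positive entries, that is, $k$ registers labelled by routes. Write $|\zeta|=\sum_r\zeta_r$ and
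\[
\chi(\zeta)=\gamma\sum_r\big[(1+\zeta_r)^{1/q}-1\big]+(1-\gamma)m\big[(1+|\zeta|/m)^{1/q}-1\big].
\]
At state $\zeta$ the source solves, over $a$ and $\tau$,
\begin{equation}\label{frozen}
G_\zeta(\lambda)=\max_{0\le a_r\le\tau}\Big[\sum_rf(a_r)+\chi(\zeta)f(\tau)-\lambda\cdot(a+\tau\zeta)\Big].
\end{equation}
Let $\xi(\lambda,\zeta)=-\nabla G_\zeta$ be the optimal $a+\tau\zeta$. It equals $\lambda^{-p}$ if $\zeta=0$. Otherwise put $\tau=\nu^{-p}$, and maximize first in $a$ and then in $\tau$ to obtain
\begin{equation}\label{nu}
\xi_r(\lambda,\zeta)=\max(\lambda_r,\nu)^{-p}+\zeta_r\nu^{-p},\qquad\sum_r(\nu-\lambda_r)^++\chi(\zeta)\nu=\zeta\cdot\lambda .
\end{equation}
The second equation has a unique root. Since $\chi\le|\zeta|$, the root lies in $[\lmin,\lmin+\zeta\cdot\lambda]$, so $\xi(\lambda,\zeta)$ is continuous also at $\zeta=0$.

Define $h(\lambda,\zeta)$ by \eqref{xstar} with $\xi(\lambda,\zeta)$ in place of $\xi$. Then $h=-\nabla W_\zeta$, where $W_\zeta$ is \eqref{W} with $G_\zeta$ in place of $G$. So (A1) holds. Finally, let $\xi_{(m)}$ be the $m$th largest entry of $\xi(\lambda)$, and set
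\begin{equation}\label{zstar}
\zeta_r^*(\lambda)=\big(\xi_r(\lambda)/\xi_{(m)}-1\big)^+ .
\end{equation}
This vector has at most $k$ positive entries.

\begin{lemma}\label{touch}
We have $G_\zeta(\lambda)\le G(\lambda)$, with equality at $\zeta=\zeta^*(\lambda)$. Moreover $h(\lambda,\zeta^*(\lambda))=x^*(\lambda)$, and $\nu=\xi_{(m)}^{-1/p}$ at that state if $\zeta^*(\lambda)\ne0$.
\end{lemma}
\pf Let $(a,\tau)$ be optimal in \eqref{frozen}, and put $x=a+\tau\zeta$ and $d=\tau|\zeta|/m$. Since $a_r\le\tau$ and $f$ is concave,
\[
\sum_rf(a_r)+\sum_r[f(\tau+\tau\zeta_r)-f(\tau)]\le\sum_rf(x_r).
\]
Let $\eta\in\mathcal H$ be smallest on a set $B$ of size $m$, with indicator $1_B$. Concavity and \eqref{fen} give
\[
\sum_rf(a_r)+m[f(\tau+d)-f(\tau)]\le\sum_rf\big(a_r+d\,1_B(r)\big)\le\eta\cdot(a+d1_B)+f_*(\eta)\le\eta\cdot x+f_*(\eta).
\]
Minimize over $\eta$ by \eqref{minform}, and combine the two inequalities with weights $\gamma$ and $1-\gamma$. We get $\sum_rf(a_r)+\chi f(\tau)\le u(x)$, and hence $G_\zeta\le G$.

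For $\zeta=\zeta^*(\lambda)$, take $\tau=\xi_{(m)}$ and $a_r=\min(\xi_r,\tau)$. Then $a+\tau\zeta=\xi$ and $\sum_rf(a_r)+\chi f(\tau)=u(\xi)$. This choice attains $G(\lambda)$ and so is optimal in \eqref{frozen}, which proves the remaining assertions.
\done

\section{Delay Stability}
\subsection{Choice of Scheme}
Each source sends $x(t)=h(\lambda(t),\zeta(t))$ and updates its registers by
\begin{equation}\label{reg}
\dot\zeta_r=\begin{cases}
\eps\big(\zeta_r^*(\lambda(t))-\zeta_r\big)&\text{if }\zeta_r^*(\lambda(t))>0,\\
-\eps&\text{if }\zeta_r^*(\lambda(t))=0<\zeta_r,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
A zero entry may become positive only when a register is free, with priority by route index. Thus at most $k$ entries are ever positive.

The next two lemmas, proved in the Appendix, verify (A3) and collect the properties needed for stability.

\begin{lemma}\label{regular}
For almost every $\lambda$, the map $\zeta^*$ is $C^1$ with constant support near $\lambda$, and either $\zeta^*(\lambda)=0$ or $\lambda_r\ne\xi_{(m)}^{-1/p}$ for all $r$.
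\end{lemma}

For this scheme, ``regular'' will mean such a $\lambda$. Near its stationary point, small entries of $\zeta$ outside the support of $\zeta^*$ reach zero in a short time and stay there. After that, \eqref{nu} and \eqref{reg} form a $C^1$ system with at most $k$ state variables.

\begin{lemma}\label{matrices}
At a regular $\lambda$, let $D=\nabla^2W_\zeta(\lambda)$ with $\zeta=\zeta^*(\lambda)$ held fixed, and let $Y=\nabla^2W(\lambda)$. Then
\[
0\prec D\preceq p\,\diag(x_r/\lambda_r),\qquad D\preceq Y\preceq\frac{pmn}{\gamma^2}D .
\]
\end{lemma}

\subsection{Main Result}
For $0<\kappa<\pi/2$ let
\[
b(\kappa)=\min_{\theta\ge0}\Big(\frac\theta\kappa-\sin\theta+\frac2\pi\cos\theta\Big).
\]
This number is positive. Indeed, for $\kappa=\pi/2$ the bracket decreases to $0$ on $[0,\pi/2]$, increases on $[\pi/2,3\pi/2]$, and exceeds $1$ afterwards.

\begin{theorem}\label{stable}
Consider any network with any delays, running \eqref{link} and \eqref{reg}. The sources share $p$, $\gamma$ and $\eps$, but may have different $n_s$, $m_s$ and $w_s$. Let $R=\max_spm_sn_s/\gamma^2$, and suppose that
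\begin{equation}\label{slow}
\eps\max_sT_s\le\frac{b(\kappa)}{4R^2}.
\end{equation}
Then every regular equilibrium satisfying \eqref{gain} is locally asymptotically stable.
\end{theorem}
The proof is given in the Appendix. Condition \eqref{slow} does not involve the capacities, the topology or the number of sources.

\medskip\noindent{\bf Proof of the upper bound in Theorem \ref{main}:} By Lemmas \ref{touch} and \ref{regular}, the scheme is a $k$-state dual source. For $n=1$ it reduces to $x=w/\lambda$, so Theorem \ref{stable} shows that it is $p$-stable. Now let $\gamma\to0$ in Lemma \ref{upper}.
\done

\section{Comparison with Existing Algorithms}
Write $p_0>1$ and $\gamma_0$ for the parameters of \cite{Liu}. A source there has state $(\nu,\bar y)$ and sends
\[
x_r=\bar y\Big(\frac{\gamma_0U'(\bar y)}{\lambda_r-\nu}\Big)^{p_0}.
\]
At a stationary point with shares $\phi_r=x_r/y$, the optimality conditions of \cite{Liu} give, for some $C>0$,
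\begin{equation}\label{liu}
\nu=C(1-\gamma_0),\qquad\lambda_r=C\big(\gamma_0\phi_r^{-1/p_0}+1-\gamma_0\big).
\end{equation}
Every positive share vector occurs, and the scheme is smooth at these points.

\begin{theorem}\label{compare}
Let $n\ge2$ and $0<\gamma_0<1$. If the source of \cite{Liu} with logarithmic utility is $p$-stable, then $p\ge p_0/\gamma_0$, and its error factor satisfies
\[
e>E(p,n)\qquad\text{and}\qquad e\ge1+\frac{p_0}{2p}\big((n-1)^{1/p_0}-1\big).
\]
\end{theorem}
\pf Here $D$ is diagonal with $D_{rr}=p_0x_r/(\lambda_r-\nu)$. Lemma \ref{nec} gives $p\ge p_0\lambda_r/(\lambda_r-\nu)$, and the right side tends to $p_0/\gamma_0$ as $\phi_r\to1$.

Take $\phi_1\ge\phi_2=\dots=\phi_n$, so that the stretch is $\phi_1+(1-\phi_1)\lambda_2/\lambda_1$. First let $\phi_1/\phi_2=t^p$ with $t=qE(p,n)$. The equality case of \eqref{voice} for $m=1$ says that $\phi_1+(1-\phi_1)t=E(p,n)$. For $\phi<1$,
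\[
-\frac{d\log(\gamma_0\phi^{-1/p_0}+1-\gamma_0)}{d\log\phi}>\frac{\gamma_0}{p_0}\ge\frac1p .
\]
Hence $\lambda_2/\lambda_1>t$, and Lemma \ref{stretch} gives the first bound.

Next let $\phi_1=1/2$. Then \eqref{liu} gives $\lambda_2/\lambda_1-1\ge\gamma_0((n-1)^{1/p_0}-1)$, and the second bound follows.
\done

The sufficient link condition in \cite{Liu} corresponds to $p=2p_0/\gamma_0$, so it is within a factor $2$ of necessary. Since $E(p,n)$ is approached with $k=0$, the two state variables of that scheme buy no worst-case accuracy. For $p_0=2$, the value used in their simulations, the error at low gain grows at least like $\sqrt n/p$, compared with $(\log n)/p$ for a stateless source.

As a numerical example take $n=64$ and $p=20$. Theorem \ref{compare} gives $e>1.34$ for $p_0=2$. The optimal values for $k=0,1,3,15$ are approximately $1.13$, $1.10$, $1.07$ and $1.03$.

\section{Conclusion}
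For proportional fairness, we have determined the best worst-case accuracy of model-based dual sources that are stable at small state gains. Having $k$ state variables is equivalent to dividing the number of routes by $k+1$, and the optimum is approached by pooling the $k+1$ busiest routes in Voice's model.

The lower bound does not cover other link laws, or sources that are stable only when their state is fast. Our stability result is local and concerns regular equilibria, which may exclude exact ties among route prices. Its state gain needs a common bound on round trip times and tends to zero with $\gamma$. Global convergence and the exact trade-off for other $\alpha$-fair utilities are left open.

\section{Appendix}
\noindent{\bf Proof of Lemma \ref{minp}:} Let $Z$ be the null set where the Hessian does not exist or has more than $k$ positive eigenvalues. By Fubini's theorem, for almost every vector $t$, each face of $\Delta+t$ meets $Z$ in a set that is null in that face. Fix such a small $t$, and a face $\Gamma$ of dimension $d>k$.

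Suppose that $\Phi(\sigma)-l\cdot\sigma$ attains its minimum over $\Delta+t$ in the relative interior of $\Gamma$. At that point the gradient of $\Phi|_\Gamma$ equals the projection of $l$ on the directions of $\Gamma$. If the point is not in $Z$, the Hessian of $\Phi|_\Gamma$ is positive semidefinite with at most $k<d$ positive eigenvalues, and so is singular.

The gradient of $\Phi|_\Gamma$ is Lipschitz. By the area formula, it maps both $Z\cap\Gamma$ and the set of singular points to null subsets of $\mathbb R^d$. So for almost every $l$, all minimizers lie in $\Delta_k+t$. Let $t$ and $l$ tend to zero through such values, and use the compactness of $\Delta_k$.
\done

\noindent{\bf Proof of Theorem \ref{top}:} Let $g(\sigma,\zeta)$ be computed from $h$, and let $\sigma^c=(\sigma_0,\dots,\sigma_0)$. By \eqref{el} and \eqref{change}, the locally Lipschitz map $-g(\cdot,\zeta)$ is monotone. In particular
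\begin{equation}\label{mono}
(\sigma-\sigma^c)\cdot g(\sigma,\zeta)\le(\sigma-\sigma^c)\cdot g(\sigma^c,\zeta).
\end{equation}
For $\delta>0$, the $n$ open sets
\[
O_r=\Big\{\zeta:\ g_r(\sigma^c,\zeta)<\frac1n\sum_{r'}g_{r'}(\sigma^c,\zeta)+\delta\Big\}
\]
cover the state space. By the dimension assumption they can be shrunk to an open cover in which each point lies in at most $k+1$ sets. Let $\psi=(\psi_r)$ be a partition of unity subordinate to that cover.

The map $\sigma\mapsto\mathbf 1+n(\sigma_0-1)\psi(\zeta^*(\lambda(\sigma)))$ is continuous from $\Delta$ to $\Delta_k\subset\Delta$. By Brouwer's theorem it has a fixed point. There $\sigma-\sigma^c=(\sigma_0-1)(n\psi-\mathbf 1)$, so the right side of \eqref{mono}, at $\zeta=\zeta^*$, is at most $n(\sigma_0-1)\delta$. A limit point as $\delta\to0$ satisfies the hypothesis of Lemma \ref{point}. Lemma \ref{stretch} completes the proof.
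\done

\noindent{\bf Proof of Lemma \ref{regular}:} The map $\zeta^*$ is first-order definable from arithmetic, order and real powers, hence definable in the o-minimal real exponential field. By $C^1$ cell decomposition \cite{vdD}, its domain splits into finitely many cells on each of which it is $C^1$ and has constant support. The cells that are not open have measure zero.

Now suppose that $\zeta^*(\lambda)\ne0$ and $\lambda_r=\nu:=\xi_{(m)}^{-1/p}$. By \eqref{nu} and Lemma \ref{touch}, $\xi_r\ge\xi_{(m)}$. The mean of $\xi$ over any top set $B$ exceeds $\xi_{(m)}$. So $\xi_r^{-1/p}\le\nu$ and $\eta_r^B\le\nu$, the latter strictly if $r\in B$. By \eqref{kkt}, $\xi_r=\xi_{(m)}$, and $r\notin B$ whenever $\theta_B>0$.

Raise $\lambda_r$ and replace $\xi_r$ by $\lambda_r^{-p}$. The sets with $\theta_B>0$ remain top sets, \eqref{kkt} still holds, and $\xi_{(m)}$ is unchanged. Hence each line parallel to the $r$th axis contains at most one point with $\zeta^*\neq0$ and $\lambda_r=\nu$. These points form a null set.
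\done

\noindent{\bf Proof of Lemma \ref{matrices}:} If $\zeta\ne0$, the set $Q=\{r:\lambda_r<\nu\}$ is locally constant. Put $l=\zeta+1_Q$. By \eqref{nu}, $\nu=l\cdot\lambda/(|Q|+\chi)$, and
\[
v^T\nabla^2G_\zeta\,v=p\sum_{r\notin Q}\lambda_r^{-p-1}v_r^2+p\nu^{-p}\frac{(l\cdot v)^2}{l\cdot\lambda}\le p\sum_r\frac{\xi_r}{\lambda_r}v_r^2
\]
by the Cauchy--Schwarz inequality. For $\zeta=0$ this bound holds with equality. Since $\nabla^2\log G_\zeta\preceq\nabla^2G_\zeta/G_\zeta$, we obtain $D\preceq p\diag(x_r/\lambda_r)$.

Maximizing \eqref{frozen} along each ray in $(a,\tau)$ expresses $\log G_\zeta$ as a supremum of convex functions of the form $\text{const}-(p-1)\log(\lambda\cdot x)$. So $\log G_\zeta$ is convex, and
\begin{equation}\label{Dlow}
D\succeq\frac{\gamma w}n\diag(\lambda_r^{-2}).
\end{equation}
By Lemma \ref{touch}, $W-W_\zeta$ has a minimum at $\lambda$. Hence $Y\succeq D$.

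It remains to bound $Y$ from above. Let $H=\nabla^2G=-\partial\xi/\partial\lambda$. The vector $\lambda-\gamma\xi^{-1/p}$ is a supergradient of the concave function $(1-\gamma)u_0$ at $\xi$. Also $\lambda_r\le m\xi_r^{-1/p}$, by \eqref{kkt} and $\bar\xi_r\ge\xi_r/m$. Monotonicity of supergradients therefore gives
\[
v^THv\ge\frac\gamma p\sum_r\xi_r^{-1-1/p}(Hv)_r^2\ge\frac\gamma{pm}\sum_r\frac{\lambda_r}{\xi_r}(Hv)_r^2 .
\]
Combine this with $(v^THv)^2\le\sum_r\frac{\xi_r}{\lambda_r}v_r^2\cdot\sum_r\frac{\lambda_r}{\xi_r}(Hv)_r^2$ to get $H\preceq(pm/\gamma)\diag(\xi_r/\lambda_r)$. As $\lambda_rx_r\le w$,
\[
Y\preceq\frac{pm}\gamma\diag(x_r/\lambda_r)\preceq\frac{pmw}\gamma\diag(\lambda_r^{-2}).
\]
Now apply \eqref{Dlow}.
\done

\noindent{\bf Proof of Theorem \ref{stable}:} Once the unused registers have emptied, the system near the equilibrium is a $C^1$ retarded equation. It suffices to show that its linearization has no characteristic root $z$ with $\operatorname{Re}z\ge0$ \cite{Hale}. A link with $\mu_j=0$ has spare capacity, so it contributes a triangular block with a negative root. We discard these links.

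Linearizing \eqref{reg} gives $\delta\zeta=\frac\eps{z+\eps}\frac{\partial\zeta^*}{\partial\lambda}\delta\lambda$. By the chain rule, source $s$ responds with
\[
\delta x^s=-\Big(D_s+\frac\eps{z+\eps}(Y_s-D_s)\Big)\delta\lambda^s .
\]
A root with $\operatorname{Re}z\ge0$ therefore has a nonzero vector $d$ of link price perturbations.

We first exclude a root $z=i\omega$, where by symmetry $\omega\ge0$. Put
\[
v_r=\sum_{j\in r}\exp(i\omega T_{rj})d_j,\qquad K=p\sum_j\frac{|d_j|^2}{\kappa_j\mu_j},\qquad\theta_s=\omega T_s,
\]
\[
\alpha_s=(v^s)^*D_sv^s,\qquad\beta_s=(v^s)^*(Y_s-D_s)v^s .
\]
Multiply the equation of link $j$ by $p\bar d_j/(\kappa_j\mu_j)$, where the bar is complex conjugation, and sum. This gives
\begin{equation}\label{char}
i\omega K+\sum_s\exp(-i\theta_s)\Big(\alpha_s+\frac\eps{\eps+i\omega}\beta_s\Big)=0 .
\end{equation}
By Lemma \ref{matrices}, $0\le\beta_s\le R\alpha_s$. Also $\sum_s\alpha_s>0$. Otherwise $v=0$, so $\omega=0$ by \eqref{char}, and independence of the rows of the routing matrix gives $d=0$.

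The Cauchy--Schwarz inequality gives $|v_r|^2\le\lambda_r\sum_{j\in r}|d_j|^2/\mu_j$. With Lemma \ref{matrices} and \eqref{gain},
\begin{equation}\label{cs}
\sum_sT_s\alpha_s\le p\sum_j\frac{|d_j|^2}{\mu_j}\sum_{r\ni j}x_rT_{s(r)}\le\kappa K .
\end{equation}
If $\omega>0$, apply $\operatorname{Im}+\frac2\pi\operatorname{Re}$ to \eqref{char}. This functional has norm less than $2$, so \eqref{cs} yields
\[
b(\kappa)\sum_s\alpha_s\le\sum_s\alpha_s\Big(\frac{\theta_s}\kappa-\sin\theta_s+\frac2\pi\cos\theta_s\Big)\le\frac{2R\eps}\omega\sum_s\alpha_s .
\]
Hence $\omega\le2R\eps/b(\kappa)$. By \eqref{slow}, $\theta_s\le1/(2R)\le1/2$ for every $s$, and this also holds if $\omega=0$. For such $\theta_s$,
\[
\operatorname{Re}\frac{\eps\exp(-i\theta_s)}{\eps+i\omega}=\frac{\eps(\eps\cos\theta_s-\omega\sin\theta_s)}{\eps^2+\omega^2}\ge-\frac{\theta_s}2 .
\]
The real part of \eqref{char} is then at least $(\cos\frac12-\frac14)\sum_s\alpha_s>0$, a contradiction.

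Finally, multiply all delays by a common factor in $[0,1]$. Conditions \eqref{gain} and \eqref{slow} persist, so no root ever lies on the imaginary axis. Roots in the right half-plane are uniformly bounded, so their number is constant by Rouch\'e's theorem. With zero delays, the computation leading to \eqref{char} gives
\[
zK+\sum_s\Big(\alpha_s+\frac\eps{\eps+z}\beta_s\Big)=0,
\]
where now $v_r=\sum_{j\in r}d_j$, so that $v\ne0$. The left side has positive real part when $\operatorname{Re}z\ge0$. The number of such roots is therefore zero.
\done

\end{document}
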